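\documentclass[letterpaper,11pt,reqno]{amsart}
\usepackage{amssymb,booktabs,graphicx}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\sB}{s^{\mathrm{BESQ}}}

\begin{document}
\title{A short proof of Tweedie's formulae beyond Gaussian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Tweedie's formula writes the score function of a Gaussian diffusion model as a conditional expectation. Tang, Touzi, Zhang and Zhou derived its counterparts for geometric Brownian motion and for squared Bessel, CIR, CEV and three-dimensional Bessel processes, by reversing time and expanding the means of diffusion bridges. We prove these formulae directly from the stochastic differential equations. All the Bessel-type cases come from one bounded martingale and the termwise derivative of one power series. The proof uses no time reversal, bridge, time change or estimate on Bessel functions, and the only transition density it takes as known is the Gaussian one. It applies at every point and to every initial distribution. It also corrects the three-dimensional Bessel formula and extends it to every positive index.
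\end{abstract}

\maketitle

\section{Introduction}

A diffusion generative model \cite{Ho20,Song21} corrupts its data by running a stochastic differential equation (SDE)
\begin{equation}\label{eq:SDE}
\dd X_t=b(t,X_t)\,\dd t+\sigma(t,X_t)\,\dd W_t,\qquad X_0\sim p_{\mathrm{data}},
\end{equation}
and draws new samples by running it backward. The backward dynamics involve one unknown, the \emph{score function} $\nabla\log p(t,x)$, where $p(t,\cdot)$ is the density of $X_t$. The score can be learned by least squares once it is written as $\E(g(t,x,X_0)\mid X_t=x)$ with $g$ explicit. The prototype is Tweedie's formula \cite{Efron11,Robbins56}: if $X_t=X_0+W_t$, then one may take $g(t,x,z)=(z-x)/t$.

The main result of Tang, Touzi, Zhang and Zhou \cite[Table 1]{TTZZ} is such a representation for seven scalar models. They are the variance exploding (VE) and variance preserving (VP) processes, geometric Brownian motion (GBM), and the squared Bessel (BESQ), Cox--Ingersoll--Ross (CIR), constant elasticity of variance (CEV) and three-dimensional Bessel (BES(3)) processes. Their derivation starts from the time-reversal theorem \cite{Anderson82,HP86}, which gives, with $a=\sigma\sigma^\top$,
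\begin{equation}\label{eq:Nelson}
a(t,x)\nabla\log p(t,x)+\nabla\cdot a(t,x)=b(t,x)+\lim_{\varepsilon\downarrow0}\frac1\varepsilon\,\E(X_{t-\varepsilon}-X_t\mid X_t=x).
\end{equation}
They evaluate the limit by computing the mean of a bridge and expanding it in $\varepsilon$. This takes an integral of a product of Bessel functions for BESQ, and a separate calculation with error functions for BES(3). The CIR and CEV cases rest on quoted time changes.

\medskip
{\bf Contributions.} We give a short, self-contained proof of these formulae, which are listed in Table~\ref{tab} and stated precisely in Theorem~\ref{thm:main}. The idea is to differentiate before any Bessel function has appeared. At a fixed time, a squared Bessel process of index $\nu$ is a gamma variable of shape $\nu+1+N$, where $N$ is a random integer. Whatever the initial distribution, its density is therefore $x^\nu e^{-x/2t}$ times an entire power series, and
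\begin{equation}\label{eq:key}
\nabla\log p(t,x)=\frac{\nu+\E(N\mid X_t=x)}{x}-\frac1{2t}.
\end{equation}
The quotient of Bessel functions in the table is, up to a factor, the mean of $N$ given $X_0$ and $X_t$. Every other row follows from this case or the Gaussian one by a substitution.

The first six rows are those of \cite{TTZZ}. We obtain them for every $x$ rather than almost every $x$, and with no moment or smoothness assumption on $p_{\mathrm{data}}$. The BES(3) row is false as printed in \cite{TTZZ}, and the table shows the corrected formula; a counterexample is given in Section~\ref{sc:bes}. The last row is the Bessel process of general index, for which the bridge calculation in \cite{TTZZ} stops at an integral with no closed form.

\begin{table}[ht]
\caption{The Score Functions}\label{tab}
\centering
\renewcommand{\arraystretch}{1.7}
\resizebox{\textwidth}{!}{%
\begin{tabular}{llll}
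\toprule
Process & $b(t,x)$ & $\sigma(t,x)$ & $\nabla\log p(t,x)$\\
\midrule
VE & $0$ & $\sigma(t)$ & $(\E^{t,x}[X_0]-x)/\Sigma^2(t)$\\
VP & $-\alpha(t)x$ & $\sqrt{2\alpha(t)}$ & $(e^{-A(t)}\E^{t,x}[X_0]-x)/(1-e^{-2A(t)})$\\
GBM & $\mu(t)x$ & $\sigma(t)x$ & $\big(\frac{U(t)}{\Sigma^2(t)}-\frac32\big)\frac1x+\frac{1}{x\Sigma^2(t)}\big(\E^{t,x}[\log X_0]-\log x\big)$\\
BESQ & $2(\nu+1)$ & $2\sqrt x$ & $\frac\nu x-\frac1{2t}+\frac1{2t\sqrt x}\,\E^{t,x}\big[\sqrt{X_0}\,R_\nu\big(\frac{\sqrt{xX_0}}t\big)\big]=:\sB_\nu(t,x)$\\
CIR & $\alpha(t)(\mu(t)-x)$ & $\sigma(t)\sqrt x$ & $e^{A(t)}\,\sB_\nu\big(\frac14\int_0^t\sigma^2e^{A}\,\dd s,\ e^{A(t)}x\big)$\\
CEV & $\mu(t)x$ & $\sigma(t)x^\beta$ & $\frac{1-2\beta}x-\frac{2ke^{2kU(t)}}{x^{2\beta-1}}\,\sB_{1/(2k)}\big(k^2\int_0^t\sigma^2e^{2kU}\,\dd s,\ e^{2kU(t)}x^{-2k}\big)$\\
BES(3) & $1/x$ & $1$ & $\frac1x-\frac xt+\frac1t\,\E^{t,x}\big[X_0\coth\big(\frac{xX_0}t\big)\big]$\\
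Bessel & $(2\nu+1)/(2x)$ & $1$ & $\frac{2\nu+1}x-\frac xt+\frac1t\,\E^{t,x}\big[X_0R_\nu\big(\frac{xX_0}t\big)\big]$\\
\bottomrule
\end{tabular}}

\smallskip
\parbox{\textwidth}{\footnotesize
We write $\E^{t,x}=\E(\,\cdot\mid X_t=x)$, $k=\beta-1$ and $R_\nu=I_{\nu+1}/I_\nu$, with $I_\nu$ as in \eqref{eq:I}. The functions $\Sigma^2$, $A$, $U$ are the primitives of $\sigma^2$, $\alpha$, $\mu$ that vanish at $0$. The score $\sB$ is taken with initial value $X_0$ in the CIR row and $X_0^{-2k}$ in the CEV row. At $z=0$, read $z\coth(xz/t)$ as $t/x$.}
\end{table}

\medskip
{\bf Related Works.} The shortest earlier route that we know of is the denoising score identity (\cite{Vincent11}; see \cite[Section 1.1]{DHWD}), which says that the score is the posterior mean of the logarithmic derivative of the transition density. Richemond, Dieleman and Doucet \cite{RDD} use denoising score matching in this way for the CIR process. A proof of Table~\ref{tab} along these lines needs four inputs:
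\begin{enumerate}
\item the BESQ transition density;
\item a differentiation rule for $I_\nu$;
\item a bound on the derivative of that density, to justify differentiating under an arbitrary $p_{\mathrm{data}}$;
\item the time changes that reduce CIR and CEV to BESQ.
\end{enumerate}
The first input is already equivalent to the BESQ row for deterministic $X_0$. It is usually derived by inverting a Laplace transform term by term and summing the resulting series. We stop that derivation before the summation and average over $X_0$ first. Termwise differentiation then replaces (2) and (3). Allowing a time-dependent coefficient in the Laplace transform calculation costs nothing and removes (4).

The ingredients are classical, and our contribution is their arrangement. The law of the square-root diffusion goes back to Feller \cite{Feller51}; see also \cite[Chapter XI]{RY99}. The exponential martingale is a standard way to find its Laplace transform \cite[Chapter 6]{LL96}. The Poisson--gamma mixture and the conditional law of $N$, called the Bessel distribution, are treated in \cite{PY82,YK00}. For noncentral chi-squared data, an identity equivalent to \eqref{eq:key} appears in Du and Hu \cite[(2.7)]{DH}, as a step toward the posterior mean of the noncentrality parameter. This is the closest precedent for our argument. The substitutions of Section~\ref{sc3} are the usual ones \cite{JYC09,Shirakawa02}, and those for CIR and CEV also underlie \cite{TTZZ}. Finally, \eqref{eq:Nelson} is Nelson's relation between the forward and backward drifts \cite{Follmer86,Nelson67}; see \cite[Proposition 1]{DN} for state-dependent $\sigma$.

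\medskip
{\bf Organization of the Paper.} Section~\ref{sc2} states the theorem and proves the two basic formulae. Section~\ref{sc3} reads off the rows of Table~\ref{tab}, and Section~\ref{sc4} concludes. Our proof does not use \eqref{eq:Nelson}, but the appendix shows that it too can be obtained without the time-reversal theorem.

\section{Diffusion models and two basic formulae}\label{sc2}

Let $X$ solve \eqref{eq:SDE} with the coefficients of a row of Table~\ref{tab}, where $W$ is a Brownian motion in a filtration to which $X$ is adapted. We work under the following conventions.
\begin{itemize}
\item The functions $\mu$, $\alpha$ and $\sigma^2$ are deterministic and locally integrable.
\item For VP, $\alpha\ge0$. For BESQ and CIR, $\nu>-1$, and for CIR, $2\alpha\mu=(\nu+1)\sigma^2$ as in \cite{TTZZ}. For CEV, $\beta>1$. For the Bessel process, $\nu>0$.
\item The process is real-valued for VE and VP, positive for GBM and CEV,\footnote{It suffices that $X_0>0$, since $X/X_0$ is the stochastic exponential of $\int\mu\,\dd s+\int\sigma X^{\beta-1}\,\dd W$, with $\beta=1$ for GBM.} and nonnegative otherwise. We set $D=\R$ for VE and VP, and $D=(0,\infty)$ otherwise.
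\item The time $t>0$ is fixed and some noise has been added by then: $\Sigma^2(t)>0$ in the rows containing $\sigma(t)$, and $A(t)>0$ for VP.
\end{itemize}
The proof will show that, given $X_0=z$, the variable $X_t$ has a continuous positive density $q(z,\cdot)$ on $D$. Conditional expectations are then defined at every $x\in D$ by Bayes' rule:
\[
\E(g(X_0)\mid X_t=x)=\frac{\E[g(X_0)\,q(X_0,x)]}{\E[q(X_0,x)]}.
\]
The modified Bessel function is defined by
\begin{equation}\label{eq:I}
I_\nu(u)=\sum_{n\ge0}\frac{(u/2)^{2n+\nu}}{n!\,\Gamma(n+\nu+1)},\qquad u>0,
\end{equation}
and we set $R_\nu(u)=I_{\nu+1}(u)/I_\nu(u)$ and $R_\nu(0)=0$.

\begin{theorem}\label{thm:main}
For each row of Table~\ref{tab} and every initial distribution, $X_t$ has a positive $C^1$ density $p(t,\cdot)$ on $D$. For every $x\in D$, the conditional expectation in that row converges absolutely and the stated formula holds.
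\end{theorem}

All the work is in the next proposition. Part (i) is the classical formula, with its classical proof.

\begin{proposition}\label{prop}
Let $\gamma$ be a deterministic real function with $\tau:=\int_0^t\gamma^2(s)\,\dd s\in(0,\infty)$.
\begin{enumerate}
\item[(i)] If $\dd Y_s=\gamma(s)\,\dd W_s$, then $Y_t$ has a positive $C^1$ density $f$ on $\R$, and
\begin{equation}\label{eq:G}
(\log f)'(y)=\frac{\E(Y_0\mid Y_t=y)-y}{\tau}.
\end{equation}
\item[(ii)] If $Y\ge0$, $\nu>-1$ and
\begin{equation}\label{eq:sqrt}
\dd Y_s=2(\nu+1)\gamma^2(s)\,\dd s+2\gamma(s)\sqrt{Y_s}\,\dd W_s,
\end{equation}
then the law of $Y_t$ given $Y_0$ depends on $\gamma$ only through $\tau$. Moreover, $Y_t$ has a positive $C^1$ density $f$ on $(0,\infty)$, and
\begin{equation}\label{eq:B}
(\log f)'(y)=\frac\nu y-\frac1{2\tau}+\frac1{2\tau\sqrt y}\,\E\Big(\sqrt{Y_0}\,R_\nu\Big(\frac{\sqrt{yY_0}}\tau\Big)\Bigm|Y_t=y\Big).
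\end{equation}
\end{enumerate}
Both conditional expectations converge absolutely.
\end{proposition}

\begin{proof}
(i) We have $f(y)=\E\,h(y-Y_0)$, where $h$ is the $\mathcal N(0,\tau)$ density. The derivative $h'(u)=-uh(u)/\tau$ is bounded and continuous, so we may differentiate under the expectation. This gives \eqref{eq:G}.

(ii) Fix $\lambda\ge0$, and set
\[
r_s=1+2\lambda\int_s^t\gamma^2(u)\,\dd u,\qquad M_s=r_s^{-\nu-1}e^{-\lambda Y_s/r_s},\qquad 0\le s\le t.
\]
By It\^o's formula, the drift of $M$ is
\[
\gamma^2(s)M_s\bigg[\Big(\frac{2\lambda(\nu+1)}{r_s}-\frac{2\lambda^2Y_s}{r_s^2}\Big)-\frac{2\lambda(\nu+1)}{r_s}+\frac{2\lambda^2Y_s}{r_s^2}\bigg]=0.
\]
Since $0\le M\le1$, it is a martingale. Put $\theta=2\tau$, so that $r_0=1+\lambda\theta$ and $\lambda/r_0=(1-1/r_0)/\theta$. Then
\[
\E(e^{-\lambda Y_t}\mid Y_0)=M_0=\sum_{n\ge0}e^{-Y_0/\theta}\frac{(Y_0/\theta)^n}{n!}\,(1+\lambda\theta)^{-(n+\nu+1)}.
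\]
The last factor is the Laplace transform of the gamma law with shape $n+\nu+1$ and scale $\theta$. Laplace transforms determine laws, and the claim concerns only the law of $(Y_0,Y_t)$. We may therefore assume that this pair is generated by
\begin{equation}\label{eq:PG}
N\mid Y_0\sim\mathrm{Poisson}(Y_0/\theta),\qquad Y_t\mid(Y_0,N)\sim\mathrm{Gamma}(N+\nu+1,\theta).
\end{equation}

It follows that
\[
f(y)=y^\nu e^{-y/\theta}\sum_{n\ge0}c_ny^n,\qquad c_n=\frac{\PP(N=n)}{\theta^{n+\nu+1}\,\Gamma(n+\nu+1)}.
\]
The series is entire because $\PP(N=n)\le1$, and its terms are proportional to $\PP(N=n\mid Y_t=y)$. Termwise differentiation gives
\begin{equation}\label{eq:count}
(\log f)'(y)=\frac\nu y-\frac1\theta+\frac{\E(N\mid Y_t=y)}y,
\end{equation}
and shows that the expectation is finite.

Now condition on $Y_0=z$ as well, and put $u=\sqrt{yz}/\tau$. By \eqref{eq:PG}, the probability of $N=n$ is then proportional to
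\[
\frac{(z/\theta)^n}{n!}\cdot\frac{(y/\theta)^n}{\Gamma(n+\nu+1)}=\frac{(u/2)^{2n}}{n!\,\Gamma(n+\nu+1)}.
\]
Multiplying by $n$, shifting the index by one and comparing with \eqref{eq:I}, we find
\[
\E(N\mid Y_0=z,\,Y_t=y)=\frac u2\,R_\nu(u),
\]
where both sides vanish if $z=0$. Average this over $Y_0$ given $Y_t=y$, by Tonelli's theorem, and substitute in \eqref{eq:count}. The result is \eqref{eq:B}.
\end{proof}

To pass from $Y$ to $X$, we take $Y_s=\phi_s(X_s)$, where $\phi_s$ is a deterministic smooth diffeomorphism of $D$ onto $\R$ or $(0,\infty)$. Then $p(t,x)=|\phi_t'(x)|\,f(\phi_t(x))$, and so
\begin{equation}\label{eq:chain}
\nabla\log p(t,x)=\frac{\phi_t''(x)}{\phi_t'(x)}+\phi_t'(x)\,(\log f)'(\phi_t(x)).
\end{equation}
The Jacobian cancels in Bayes' rule, so conditioning on $X_t=x$ is the same as conditioning on $Y_t=\phi_t(x)$.

\section{Tweedie's Formulae}\label{sc3}

We prove Theorem~\ref{thm:main} by naming $Y$ for each process. Its equation comes from It\^o's formula, and the score comes from Proposition~\ref{prop} and \eqref{eq:chain}. The time argument is omitted inside differentials.

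\subsection{Variance Exploding and Preserving Processes}
The VE row is \eqref{eq:G} with $Y=X$ and $\gamma=\sigma$. For VP, $Y=e^AX$ satisfies $\dd Y=e^A\sqrt{2\alpha}\,\dd W$. Hence $\tau=e^{2A(t)}-1$ and
\[
\nabla\log p(t,x)=e^{A(t)}\,\frac{\E^{t,x}[X_0]-e^{A(t)}x}{e^{2A(t)}-1}=\frac{e^{-A(t)}\E^{t,x}[X_0]-x}{1-e^{-2A(t)}}.
\]

\subsection{Geometric Brownian Motion}
Here $Y=\log X-U+\frac12\Sigma^2$ satisfies $\dd Y=\sigma\,\dd W$. Hence $\tau=\Sigma^2(t)$ and
\[
\nabla\log p(t,x)=-\frac1x+\frac{\E^{t,x}[\log X_0]-\log x+U(t)-\frac12\Sigma^2(t)}{x\,\Sigma^2(t)},
\]
which is the GBM row.

\subsection{Squared Bessel Processes}
The BESQ row is \eqref{eq:B} with $Y=X$ and $\gamma=1$. Since $\gamma$ matters only through $\tau$, the right side of \eqref{eq:B} for any $\gamma$ is $\sB_\nu(\tau,y)$, taken with initial value $Y_0$.

\subsection{CIR Processes}
For $Y=e^AX$ we have
\[
\dd Y=\alpha\mu\,e^A\,\dd s+\sigma e^{A/2}\sqrt Y\,\dd W.
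\]
As $2\alpha\mu=(\nu+1)\sigma^2$, this is \eqref{eq:sqrt} with $\gamma=\frac12\sigma e^{A/2}$. Hence
\[
\nabla\log p(t,x)=e^{A(t)}\,\sB_\nu\Big(\frac14\int_0^t\sigma^2e^A\,\dd s,\ e^{A(t)}x\Big).
\]

\subsection{CEV Processes}
With $k=\beta-1$ and $Y=e^{2kU}X^{-2k}$ we have
\[
\dd Y=k(2k+1)\sigma^2e^{2kU}\,\dd s-2k\sigma e^{kU}\sqrt Y\,\dd W.
\]
This is \eqref{eq:sqrt} with $\gamma=-k\sigma e^{kU}$ and $\nu=1/(2k)$. Hence
\[
\nabla\log p(t,x)=-\frac{2k+1}x-\frac{2ke^{2kU(t)}}{x^{2k+1}}\,\sB_{1/(2k)}\Big(k^2\int_0^t\sigma^2e^{2kU}\,\dd s,\ e^{2kU(t)}x^{-2k}\Big),
\]
which is the CEV row because $2k+1=2\beta-1$.

\subsection{Bessel Processes}\label{sc:bes}
The square $Y=X^2$ satisfies \eqref{eq:sqrt} with $\gamma=1$. Hence
\[
\nabla\log p(t,x)=\frac1x+2x\,(\log f)'(x^2)=\frac{2\nu+1}x-\frac xt+\frac1t\,\E^{t,x}\Big[X_0R_\nu\Big(\frac{xX_0}t\Big)\Big].
\]
For $\nu=\frac12$ and $\nu=\frac32$, the series \eqref{eq:I} is $\sqrt{2/(\pi u)}$ times $\sinh u$ and $\cosh u-u^{-1}\sinh u$, respectively. Thus $R_{1/2}(u)=\coth u-1/u$, and for BES(3) we get
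\begin{equation}\label{eq:bes3}
\nabla\log p(t,x)=\frac1x-\frac xt+\frac1t\,\E^{t,x}\Big[X_0\coth\Big(\frac{xX_0}t\Big)\Big].
\end{equation}
This completes the proof of Theorem~\ref{thm:main}.\qed

\medskip
In place of \eqref{eq:bes3}, \cite{TTZZ} has $\frac1x+\frac1t\E^{t,x}[(X_0-x)\coth(xX_0/t)]$. The two can be compared independently of our proof. Started from $z>0$, BES(3) has the well-known density proportional to $xe^{-x^2/2t}\sinh(xz/t)$. At $x=z=t=1$ its score is $\coth1$, in agreement with \eqref{eq:bes3}, whereas the printed formula gives $1$. The slip is in the last expansion of the bridge mean in \cite[Section 3.6]{TTZZ}, which should read $x+\frac\varepsilon t(z\coth(xz/t)-x)+o(\varepsilon)$.

The rescaled models of \cite[Sections 3.3 and 3.6]{TTZZ} are also covered. If $c>0$ and $cX$ has score $s(t,\cdot)$, then $X$ has score $c\,s(t,cx)$ by \eqref{eq:chain}. For $\dd X=\mu\,\dd t+\sigma\sqrt X\,\dd W$, the choice $c=4/\sigma^2$ gives BESQ of index $2\mu/\sigma^2-1$. For $\dd X=\sigma^2X^{-1}\dd t+\sigma\,\dd W$, the choice $c=1/\sigma$ gives BES(3). In both cases the formula printed there has $1/c$ where $c$ is needed.

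\section{Conclusion}\label{sc4}

After a substitution, each model in Table~\ref{tab} is, at a fixed time, a Gaussian variable with a random mean or a gamma variable with a random shape. In both cases the score is an affine function of the posterior mean of that parameter. Bessel functions enter only at the last step, when the count $N$ is averaged out. That step can be skipped in score matching: by \eqref{eq:count}, one may sample from \eqref{eq:PG} and regress $N$ on $Y_t$. This avoids evaluating Bessel functions at the price of a noisier regression target. We have not tested it numerically.

\appendix
\section{The Backward Drift Identity}

The identity \eqref{eq:Nelson} is stated in \cite[Proposition 2.2]{TTZZ} under regularity conditions that are left unspecified. We give one explicit set of conditions and a direct proof. The use of the product rule follows \cite{Follmer86,Nelson67}, and the appeal to uniqueness for a Kolmogorov equation is in the spirit of \cite{HP86}.

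Let $X$ solve \eqref{eq:SDE} in $\R^d$, with $b$ and $\sigma$ locally bounded. Write $a=\sigma\sigma^\top$ and $L_s=b(s,\cdot)\cdot\nabla+\frac12\operatorname{tr}(a(s,\cdot)\nabla^2)$. Fix $0<t_0<t$ and assume the following.
\begin{enumerate}
\item[(a)] For $s\in[t_0,t]$, $X_s$ has a density $p(s,\cdot)$, and $\nabla\cdot(ap)=(b+v)p$ as distributions on $\R^d$, for a Borel vector field $v(s,x)$. Thus $v=a\nabla\log p+\nabla\cdot a-b$ almost everywhere on any open set where $a$ and $p$ are $C^1$ and $p>0$.
\item[(b)] $\E\sup_{t_0\le s\le t}(|X_s|+|v(s,X_s)|)<\infty$, and $v(s,X_s)\to v(t,X_t)$ almost surely as $s\uparrow t$.
\item[(c)] The forward equation has the uniqueness property. That is, let $r\in[t_0,t)$, and let $m_s\ll p(s,x)\,\dd x$ be a measurable family of signed measures of uniformly bounded total variation. If
\begin{equation}\label{eq:FP}
\int\psi\,\dd m_s=\int_r^s\!\!\int L_u\psi\,\dd m_u\,\dd u\qquad\text{for all }\psi\in C_c^\infty(\R^d),\ s\in[r,t],
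\end{equation}
then $m_s=0$ for all $s\in[r,t]$.
\end{enumerate}

\begin{proposition}
Under {\rm(a)--(c)}, for $p(t,x)\,\dd x$-almost every $x$,
\[
\lim_{\varepsilon\downarrow0}\frac1\varepsilon\,\E(X_{t-\varepsilon}-X_t\mid X_t=x)=v(t,x).
\]
\end{proposition}

\begin{proof}
Let $r=t-\varepsilon\ge t_0$ and $Z_s=X_s-X_r+\int_r^sv(u,X_u)\,\dd u$. For $\psi\in C_c^\infty(\R^d)$, the drift of $Z_s\psi(X_s)$ is
\[
Z_s\,L_s\psi(X_s)+\big[(b+v)\psi+a\nabla\psi\big](s,X_s).
\]
The bracket has mean zero by (a). By (b), the process and its drift are dominated by an integrable variable, so the local martingale part is a martingale. Each coordinate of $m_s(B)=\E[Z_s\mathbf 1_B(X_s)]$ therefore solves \eqref{eq:FP}, and vanishes by (c). Thus $\E(Z_t\mid X_t)=0$, that is,
\[
\frac1\varepsilon\,\E(X_{t-\varepsilon}-X_t\mid X_t=x)=\E\Big(\frac1\varepsilon\int_{t-\varepsilon}^tv(s,X_s)\,\dd s\Bigm|X_t=x\Big).
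\]
Take both sides under a regular conditional law of the path. For almost every $x$, they agree for all rational $\varepsilon$, and hence for all $\varepsilon$ by continuity. Dominated convergence and (b) give the limit.
\end{proof}

\end{document}
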